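# Welfare maximization and curvature: the optimal protocol for nearly submodular valuations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $m$ items are to be divided among $n$ players. A valuation $f$ has curvature at most $c$ if every marginal value of an item $j$ lies between $(1-c)f(j)$ and $f(j)$. It is $\delta$-submodular if the submodular inequality for $A,B$ never fails by more than $\delta f(A\cup B)$. Let $\gamma_n(c)$ be the integrality gap of the Configuration LP for exactly submodular valuations of curvature at most $c$.

We prove that for every fixed rational $c<1$, the best approximation ratio that *any* polynomial-communication protocol achieves for $\delta$-submodular valuations of curvature at most $c$ tends to $\gamma_n(c)$ as $\delta\to0$. This holds for each fixed $n$ and for unbounded $n$. A polynomial-time algorithm with demand queries achieves $\gamma_n(c)-\epsilon$ when $\delta$ is small enough. Achieving $\gamma_n(c)+\epsilon$ requires $2^{\Omega(m)}$ bits for every fixed $\delta>0$, even with randomization.

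The algorithm also covers all exactly submodular valuations, but the lower bound needs $\delta>0$. For subadditive valuations of curvature at most $c<1$, we prove the corresponding theorem with no relaxation of the class.

## § 1. Introduction

The subject of this paper is the welfare problem
$$\max\Big\{\sum_{i=1}^n f_i(S_i)\ :\ S_1,\dots,S_n\subseteq[m]\text{ pairwise disjoint}\Big\},$$
where $f_i:2^{[m]}\to\mathbb R_+$ is the valuation of player $i$ and $f_i(\emptyset)=0$. We write $f_S(j)=f(S\cup\{j\})-f(S)$ and $f(j)=f(\{j\})$.

**Curvature.** We say that $f$ has *curvature at most $c$* if
$$(1-c)f(j)\ \le\ f_S(j)\ \le\ f(j)\qquad\text{for all } j\notin S. \tag{1.1}$$
For submodular functions this is the total curvature of Conforti and Cornuéjols [4].

With value queries, the optimal ratio for submodular welfare is $1-1/e$ [18, 11]. Vondrák [19] proved that continuous greedy achieves $(1-e^{-c})/c$ under any matroid constraint, and hence for welfare. He also proved that this is optimal when curvature is measured with respect to the optimum. Sviridenko, Vondrák and Ward [16] found the optimal ratio $1-c/e$ for total curvature under a matroid constraint.

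These lower bounds concern one kind of query. In an auction the players know their valuations and can be asked anything. We ask what the optimal algorithm is in that setting.

**The Configuration LP.** A *demand query* asks a player for a best bundle at given item prices. Such queries solve the Configuration LP [2], and Feige and Vondrák [10] used this LP to beat $1-1/e$. The best published rounding achieves $0.64443$ [20]. There are instances with integrality gap $0.782$, and with gap $5/6$ for two players [10]. Feige, Feldman and Talgam-Cohen [9] proved that some oblivious rounding attains the integrality gap, but their rounding is not polynomial-time.

**Communication.** A communication lower bound applies to all kinds of queries at once. For submodular valuations, Dobzinski and Vondrák [6] ruled out ratios above $1-1/(2e)\approx0.816$, and above $17/18$ for two players. Tight bounds are known for general, XOS and subadditive valuations [12, 5, 8, 7]. Each comes from a construction designed for that class. We give a general method that turns integrality gaps into communication lower bounds.

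**Our results.** Call $f$ *$\delta$-submodular* if
$$f(A\cup B)+f(A\cap B)\ \le\ f(A)+f(B)+\delta f(A\cup B)\qquad\text{for all }A,B. \tag{1.2}$$
An additive version of this condition is studied in [3], and the robustness of welfare guarantees in [15]. Let $\mathcal V(c,\delta)$ be the class of valuations satisfying (1.1) and (1.2). Thus $\mathcal V(c,0)$ consists of the monotone submodular functions of total curvature at most $c$.

Let $\gamma_n(c)$ be the integrality gap of the Configuration LP for $n$ players in $\mathcal V(c,0)$, and let $\gamma_\infty(c)=\inf_n\gamma_n(c)$. Throughout, $c$ is a fixed rational number. For $c<1$, $\epsilon>0$ and $n\in\{2,3,\dots,\infty\}$ we prove the following.

- For some $\delta>0$, a randomized polynomial-time algorithm with demand and value queries achieves $\gamma_n(c)-\epsilon$ on $\mathcal V(c,\delta)$. For exactly submodular valuations it also works when $c=1$ (Theorem 3.3).
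- For every $\delta>0$, any randomized protocol that achieves $\gamma_n(c)+\epsilon$ on $\mathcal V(c,\delta)$ communicates $2^{\Omega(m)}$ bits. This also holds when $c=1$ (Theorem 4.1).

Rounding the Configuration LP is therefore optimal among all subexponential protocols that tolerate some fixed violation of submodularity, however small. We have no closed form for $\gamma_\infty(c)$, but it can be computed to any precision. Every gap example gives an explicit lower bound for $\delta$-submodular valuations, such as $1-c/6$ for two players and $0.782$ for many players with $c=1$.

For exactly subadditive valuations of curvature at most $c<1$, the same proofs show that the optimal ratio equals the integrality gap of that class (Theorem 5.1).

**What remains open.** We do not prove the lower bound for exactly submodular valuations, so Theorem 4.1 does not supersede [6]. It shows that an efficient protocol beating the LP on submodular valuations would have to lose its advantage under arbitrarily small fixed violations of submodularity.

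**Earlier ideas.** The pattern of these results is that of Raghavendra's theorem for constraint satisfaction [13], though our lower bound is unconditional. The algorithm applies the minimax argument of [9] to an instance of constant size, in the spirit of Raghavendra and Steurer [14]. The lower bound uses exponentially many random partitions, as in Nisan [12]. It also uses an energy-increment argument of the regularity type (see [17]), and a multiparty variant of the $\ell_\infty$ gap problem of Bar-Yossef, Jayram, Kumar and Sivakumar [1].

## § 2. Preliminaries

**Valuations.** For a valuation $f$, let $w(S)=\sum_{j\in S}f(j)$. Condition (1.1) implies that $f$ is monotone and that
$$(1-c)\,w(B)\le f(S\cup B)-f(S)\le w(B)\qquad\text{whenever }S\cap B=\emptyset. \tag{2.1}$$
Values are rational numbers with polynomially many bits.

**The Configuration LP.** A fractional solution gives each player $i$ a distribution $y_i$ over bundles. The marginals $x_{ij}=\Pr_{A\sim y_i}[j\in A]$ must satisfy $\sum_i x_{ij}\le1$ for every item $j$. The objective is $\sum_i LP_i$, where $LP_i=\mathbf E_{A\sim y_i}[f_i(A)]$. Its optimum $LP$ is at least the optimal welfare $OPT$.

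For arbitrary monotone valuations, an optimal solution of polynomial support can be found in polynomial time with demand queries [2]. The number $\gamma_n(c)$ is the infimum of $OPT/LP$ over nonzero instances with $n$ players in $\mathcal V(c,0)$. It is non-increasing in $n$.

**An example.** The following adds a linear term to an example from [10]. On the items $1,2,3,4$, let $g_1$ equal $1$ on singletons and $2$ on sets of size at least three. On pairs, let it equal $2$ on $12,34$, equal $4/3$ on $13,24$, and equal $5/3$ on $14,23$. Obtain $g_2$ by exchanging items $2$ and $3$.

Both functions are submodular, and $f_i(S)=(1-c)|S|+c\,g_i(S)$ lies in $\mathcal V(c,0)$. Here $LP=4$ and $OPT=4-2c/3$. Hence $\gamma_2(c)\le1-c/6$.

**Protocols.** Player $i$ knows only $f_i$. The players write messages on a common blackboard and may use public and private coins. At the end they hold pairwise disjoint bundles. The cost of a protocol is the worst-case number of bits written. It *achieves* $\alpha$ if its expected welfare is at least $\alpha\,OPT$ on every input.

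**Multilinear extension.** For $g:2^{[k]}\to\mathbb R$ and $u\in[0,1]^k$, let $G(u)$ be the expected value of $g$ on a set containing each $j$ independently with probability $u_j$. If all marginal values of $g$ lie in $[0,W]$, then so do the partial derivatives of $G$. Consequently
$$|G(u)-G(u')|\le W\sum_j|u_j-u_j'|. \tag{2.2}$$

## § 3. The rounding algorithm

Each player samples a constant number of bundles, and the players are hashed into a constant number of slots. The items then fall into a constant number of types, and one precomputed rule decides how to allocate each type.

Fix a small $\eta>0$ with $1/\eta$ an integer. Put $T=\eta^{-3}$ and $L=(1+\eta)T$. The number of slots is $P=L^2/\eta$ if $n=\infty$, and $P=n$ if $n$ is fixed. Define
$$U=\{\tau\subseteq[P]\times[T]:|\tau|\le L\},\qquad B_{s,t}=\{\tau\in U:(s,t)\in\tau\}.$$
A *template* is a probability distribution over tuples $(Z_1,\dots,Z_P)$ of disjoint subsets of $U$. The algorithm uses the template given by Lemma 3.1 below.

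Algorithm **TemplateRounding**:

1. Solve the Configuration LP. For each player $i$, draw $A_{i,1},\dots,A_{i,T}$ from $y_i$, all independently. Call $(i,t)$ a *request* for item $j$ if $j\in A_{i,t}$.
2. If $n=\infty$, give each player an independent uniform slot $s(i)\in[P]$. Otherwise put $s(i)=i$.
3. Discard every item that has more than $L$ requests, or that is requested by two different players in the same slot. Give each remaining item $j$ the type $\tau(j)=\{(s(i),t):j\in A_{i,t}\}$.
4. Draw $(Z_1,\dots,Z_P)$ from the template. Player $i$ receives each remaining item $j$ that he requested and that has $\tau(j)\in Z_{s(i)}$.

The bundles are disjoint. Each type goes to at most one slot, and at most one player in that slot requested any given remaining item.

**Lemma 3.1.** *There are a template and a number $v\ge\gamma_P(c)$ such that, for every slot $s$ and every $g\in\mathcal V(c,0)$ on the ground set $U$,*
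$$\mathbf E[g(Z_s)]\ \ge\ \frac vL\sum_{t=1}^T g(B_{s,t}). \tag{3.1}$$
*Both can be computed in time depending only on $c,\eta,P$.*

*Proof.* Consider the tuples $(g_1,\dots,g_P)$ of functions in $\mathcal V(c,0)$ with $\sum_s g_s(U)\le1$. They form a polytope. Regard each tuple as a welfare instance on $U$.

Let slot $s$ take each $B_{s,t}$ with probability $1/L$, and the empty set otherwise. This is a fractional solution, since $T\le L$ and each type lies in at most $L$ of these bundles. So for every tuple some allocation $Z$ satisfies
$$\sum_s\Big(g_s(Z_s)-\frac{\gamma_P(c)}L\sum_t g_s(B_{s,t})\Big)\ge0.$$
The left side is linear in the tuple. By the minimax theorem, one distribution over allocations makes its expectation nonnegative for all tuples. Tuples with a single nonzero entry give (3.1) with $v=\gamma_P(c)$.

It suffices to impose (3.1) on the finitely many extreme rays of the rational cone $\mathcal V(c,0)$. Maximizing $v$ is therefore a finite linear program. $\square$

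**Lemma 3.2.** *There is $\delta>0$ such that the following holds for this template. Suppose that $g:2^U\to\mathbb R_+$ has $g(\emptyset)=0$ and satisfies (1.2) and the left inequality in (1.1). Then for every slot $s$,*
$$\mathbf E[g(Z_s)]\ \ge\ \frac{\gamma_P(c)}L\sum_t g(B_{s,t})-\frac{\eta}{2T}\,g(U).$$

*Proof.* Such a function is monotone. If the lemma fails, there are counterexamples with $g(U)=1$ and $\delta\to0$. A subsequence has a common slot $s$ and converges pointwise. Its limit is submodular and satisfies the left inequality in (1.1), so it lies in $\mathcal V(c,0)$. The limit violates (3.1), a contradiction. $\square$

**Theorem 3.3.** *Fix $c\in[0,1)$, $\epsilon>0$ and $n\in\{2,3,\dots,\infty\}$. There are $\eta,\delta>0$ such that, for at most $n$ players in $\mathcal V(c,\delta)$, **TemplateRounding** runs in polynomial time and gives every player $i$ expected value at least*
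$$(\gamma_n(c)-\epsilon)\,LP_i.$$
*For valuations in $\mathcal V(c,0)$, the conclusion also holds when $c=1$.*

*Proof.* The template has constant size, so the running time is polynomial. Take $\delta$ from Lemma 3.2, and decrease it until $(1-\delta)^{-T}\le2$. Let $D$ be the set of discarded items.

We first bound the loss from discarding. Condition on $A_{i,t}=A$ and fix $j\in A$. The number $Y$ of other requests for $j$ is a sum of independent indicators, with mean and variance at most $T$. By Chebyshev's inequality,
$$\Pr[Y\ge L]\le \frac{T}{(\eta T)^2}=\eta.$$
If $Y<L$, at most $L$ players request $j$. With random slots, two of them collide with probability at most $L^2/P=\eta$. With fixed slots there are no collisions. So $j\in D$ with probability at most $2\eta$, and (2.1) gives
$$\mathbf E[f_i(A_{i,t}\setminus D)]\ \ge\ \Big(1-\frac{2\eta}{1-c}\Big)LP_i. \tag{3.2}$$

If $f_i$ is submodular, the factor in (3.2) can be replaced by $1-2\eta$, for any $c$. To see this, order $A$ and let $p_j$ be the marginal value of $j$ over its predecessors. Then $f_i(A')\ge\sum_{j\in A'}p_j$ for all $A'\subseteq A$, with equality for $A'=A$.

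Now fix all samples and slots. For $Z\subseteq U$ define
$$g_i(Z)=f_i\big(\{j\notin D:\ i\text{ requests }j,\ \tau(j)\in Z\}\big).$$
The map from $Z$ to this set of items preserves unions and intersections, so $g_i$ satisfies (1.2). By (2.1), it also satisfies the left inequality in (1.1).

Player $i$ receives value $g_i(Z_{s(i)})$. Step 3 ensures that $g_i(B_{s(i),t})=f_i(A_{i,t}\setminus D)$. Repeated use of (1.2) gives
$$g_i(U)\le f_i\Big(\bigcup_t A_{i,t}\Big)\le2\sum_t f_i(A_{i,t}).$$
Apply Lemma 3.2, take expectations, and use (3.2). The expected value of player $i$ is at least
$$\left(\frac{\gamma_P(c)}{1+\eta}\Big(1-\frac{2\eta}{1-c}\Big)-\eta\right)LP_i\ \ge\ \Big(\gamma_n(c)-\frac{4\eta}{1-c}\Big)LP_i.$$
In the submodular case the loss is at most $4\eta$. A small enough $\eta$ completes the proof. $\square$

The constant in the running time grows very quickly as $\epsilon\to0$.

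For $n=\infty$ and submodular valuations, we may use (3.1) in place of Lemma 3.2. This gives $(1-3\eta)v\le\gamma_\infty(c)\le v$. So the linear program in Lemma 3.1 computes $\gamma_\infty(c)$ to any desired precision.

## § 4. Proof of optimality

**Theorem 4.1.** *Fix $c\in[0,1]$, an integer $n\ge2$, and $\epsilon,\delta>0$. Every randomized protocol that achieves $\gamma_n(c)+\epsilon$ for $n$ players in $\mathcal V(c,\delta)$ has cost $2^{\Omega(m)}$.*

The bound for $\gamma_\infty(c)+\epsilon$ follows by taking a sufficiently large constant $n$.

We hide exponentially many random partitions in a large copy of a gap instance. Each player holds a *label* for each partition. The label specifies how that partition is correlated across the items of the gap instance, in his view. If the players nearly agree on all labels, every allocation can be decoded into an allocation of the gap instance. If on some partition each player holds his own favorite label, that partition attains nearly the LP value.

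**The label problem.** Let $N\ge2$, $Q=(n-1)N$ and $t_i=(i-1)N$. Player $i$ holds a function $\lambda_i:[R]\to\{0,1,\dots,Q\}$. The players must distinguish two cases.

- **No:** $|\lambda_i(r)-\lambda_{i'}(r)|\le1$ for all $i,i',r$.
- **Yes:** for some $r$, we have $\lambda_i(r)=t_i$ for all $i$.

The next proof follows the information-theoretic method of [1].

**Lemma 4.2.** *A protocol that solves the label problem with error at most $4^{-n}$ has cost $C\ge R/(8n^2Q^2)$.*

*Proof.* Call $(\lambda_1(r),\dots,\lambda_n(r))$ the $r$-th *column*. Start from $v^0=(0,\dots,0)$ and increase the entries by one in cyclic order, obtaining columns $v^0,v^1,\dots,v^{nQ}$. Each of them satisfies the No condition. Consecutive columns differ in the entry of one player, and all constant columns occur in the sequence.

Independently for each $r$, choose a uniform $d_r\in[nQ]$ and a uniform bit $\beta_r$, and let column $r$ be $v^{d_r-\beta_r}$. Let $\Pi$ consist of the transcript and the public coins. Since the bits are independent given $d$,
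$$\sum_r I(\beta_r;\Pi\mid d)\le I(\beta;\Pi\mid d)\le C.$$
Fix an $r$ whose term is at most $C/R$.

For any column $v$, let $\pi_v$ be the law of $(\Pi,d_{-r})$ when column $r$ equals $v$ and the others are drawn as above. Given $d_{-r}$, each bit $\beta_{r'}$ with $r'\neq r$ affects only one player, and can be treated as his private coin. The rectangle property of protocols therefore gives nonnegative functions $q_i$ with
$$\pi_v(\omega)=\prod_{i=1}^n q_i(\omega,v_i). \tag{4.1}$$

Let $\Delta_e$ be the total variation distance between $\pi_{v^{e-1}}$ and $\pi_{v^e}$. By Pinsker's inequality,
$$I(\beta_r;\Pi,d_{-r}\mid d_r=e)\ge\Delta_e^2/2.$$
The average of the left side over $e$ is $I(\beta_r;\Pi\mid d)$. By Cauchy–Schwarz,
$$\Delta:=\sum_e\Delta_e\le nQ\sqrt{2C/R}.$$

Put $\rho(\omega)=\min_e\pi_{v^e}(\omega)$. Since $\rho\ge\pi_{v^0}-\sum_e(\pi_{v^{e-1}}-\pi_{v^e})_+$, its total mass is at least $1-\Delta$. Let $E$ be the event that the answer is No. Under $\pi_{v^0}$ the input is a No instance, so
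$$\rho(E)\ge1-\Delta-4^{-n}.$$

Let $u^0,\dots,u^{n-1}$ be the cyclic shifts of $u^0=(t_1,\dots,t_n)$. Among these shifts, each player holds each $t_i$ exactly once. Thus (4.1) gives
$$\prod_s\pi_{u^s}(\omega)=\prod_i\pi_{(t_i,\dots,t_i)}(\omega)\ge\rho(\omega)^n.$$
Under $\pi_{u^0}$ the input is a Yes instance. By Hölder's inequality,
$$\rho(E)\le\prod_s\pi_{u^s}(E)^{1/n}\le\pi_{u^0}(E)^{1/n}\le\tfrac14.$$
Hence $\Delta\ge1/2$, which proves the lemma. $\square$

**Construction.** Write $\gamma=\gamma_n(c)$. We may assume that $\delta\le1$, that $\epsilon$ is rational, and that $\gamma+\epsilon\le1$. In particular $c>0$, because additive valuations have no integrality gap.

Choose rational valuations $f_1,\dots,f_n\in\mathcal V(c,0)$ on items $[k]$ with LP value $1$ and optimal welfare $OPT_0\le\gamma+\epsilon/4$. Let $W=\max_{i,j}f_i(j)$, and write
$$f_i=(1-c)w_i+c\,g_i,\qquad w_i(S)=\sum_{j\in S}f_i(j).$$
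Then $g_i$ is submodular, and its marginal values for item $j$ lie in $[0,f_i(j)]$.

Take a rational optimal fractional solution $(y_i)$. By monotonicity we may assume that $\sum_i x_{ij}=1$ for all $j$. So $x_j=(x_{1j},\dots,x_{nj})$ is a distribution on the players.

For each $i$, define a distribution $\mu_{t_i}$ on $[n]^k$ as follows. Draw $A\sim y_i$ and give it to player $i$. Give each $j\notin A$ independently to a player $i'\ne i$, with probability $x_{i'j}/(1-x_{ij})$. For labels $u$ between $t_i$ and $t_{i+1}$, define $\mu_u$ by linear interpolation. Every $\mu_u$ has $j$-th marginal $x_j$, and consecutive labels give distributions at total variation distance at most $1/N$.

We fix the constants in the following order. Let $\theta=\epsilon/(16n)$. Choose a perfect square $H\ge4$ so large that
$$\xi:=\frac{2kW}{\sqrt H}\le\frac{\delta\theta}{10}.$$
Then put
$$b=\max\{n,4\},\qquad K=b^H,\qquad N=K\sqrt H.$$

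The new ground set $X$ consists of blocks $X_1,\dots,X_k$ of size $\ell$, so $m=k\ell$. Other values of $m$ are handled by adding worthless items. For each $r\in[R]$ and $a\in X_j$, choose $z_r(a)\in[n]$ independently according to $x_j$. For $J\subseteq[R]$ and $\sigma\in[n]^J$, define the *$J$-cell*
$$X_j(\sigma)=\{a\in X_j: z_r(a)=\sigma_r\text{ for all }r\in J\},\qquad\text{and let}\quad x_j(\sigma)=\prod_{r\in J}x_{\sigma_rj}.$$
We require
$$\big||X_j(\sigma)|-\ell x_j(\sigma)\big|\le\frac{\ell x_j(\sigma)}{\sqrt H}\qquad\text{whenever }|J|\le K. \tag{4.2}$$
There are at most $k(nR+1)^K$ such conditions. The nonzero numbers $x_j(\sigma)$ are bounded below by a constant, so by Chernoff's bound each condition fails with probability $e^{-\Omega(\ell)}$. Hence for all large $\ell$ we can satisfy (4.2) with $R=2^{\Omega(m)}$. We fix such a choice, known to all players, and take $\ell\ge W/\theta$.

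Given a label function $\lambda$ and a set $J$ with $|J|\le K$, consider the following experiment.

1. Independently for $r\in J$, draw $(\sigma^1_r,\dots,\sigma^k_r)\sim\mu_{\lambda(r)}$.
2. Independently for $j\in[k]$, draw $a_j$ uniformly from the cell $X_j(\sigma^j)$.

For a function $g$ on subsets of $[k]$, set
$$\Psi^g_{J,\lambda}(S)=\mathbf E\big[g(\{j:a_j\in S\})\big],\qquad S\subseteq X.$$
This is linear in $g$, and it is exactly submodular when $g$ is. By (4.2),
$$\frac{1-H^{-1/2}}{\ell}\le\Pr[a_j=a]\le\frac{1+2H^{-1/2}}{\ell}\le\frac2\ell\qquad\text{for }a\in X_j. \tag{4.3}$$
Let $\hat w_i$ be the additive function that gives weight $f_i(j)/\ell$ to each element of $X_j$. Its total weight is at most $kW$. So (4.3) implies, for all $S,B\subseteq X$,
$$|\Psi^{w_i}_{J,\lambda}(S)-\hat w_i(S)|\le\xi,\qquad \Psi^{g_i}_{J,\lambda}(S)\le\Psi^{g_i}_{J,\lambda}(B)+\hat w_i(S\setminus B)+\xi. \tag{4.4}$$

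One experiment involves only $K$ of the $R$ partitions. We let each set choose the partitions that describe it best.

Give $X$ the uniform probability measure. Let $E_J$ be the orthogonal projection of $L^2(X)$ onto the functions that are constant on $J$-cells. For $0\le s\le H$, let $J_s(S)$ maximize $\|E_J\mathbf 1_S\|_2^2$ subject to $|J|\le b^s$, with ties broken by a fixed rule. Define
$$\varphi_{i,\lambda}(S)=\frac1H\sum_{s=0}^{H-1}\Psi^{g_i}_{J_s(S),\lambda}(S).$$

A sequence $\mathbf J=(J^0,\dots,J^{H-1})$ *covers* $S$ if $J_s(S)\subseteq J^s$ and $|J^s|\le b^{s+1}$ for all $s$. By taking unions, any $b$ sets have a common cover. Write
$$\Psi^g_{\mathbf J,\lambda}=\frac1H\sum_s\Psi^g_{J^s,\lambda}.$$
The bounds (4.4) also hold for these averages.

**Lemma 4.3.** *If $\mathbf J$ covers $S$, then for all $i$ and $\lambda$,*
$$|\varphi_{i,\lambda}(S)-\Psi^{g_i}_{\mathbf J,\lambda}(S)|\le\xi.$$

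*Proof.* Let $e_s=\|E_{J_s(S)}\mathbf 1_S\|_2^2$, so that $0\le e_0\le\dots\le e_H\le1$. Fix $s$, and put $p=E_{J_s(S)}\mathbf 1_S$ and $p'=E_{J^s}\mathbf 1_S$. The $J^s$-cells refine the $J_s(S)$-cells, so
$$\|p'-p\|_2^2=\|p'\|_2^2-\|p\|_2^2\le e_{s+1}-e_s.$$

Run the experiment for $J^s$, and let $G_i$ be the multilinear extension of $g_i$. Given the cells, the events $a_j\in S$ are independent. Therefore
$$\Psi^{g_i}_{J^s,\lambda}(S)=\mathbf E\big[G_i(p'(a_1),\dots,p'(a_k))\big].$$
The $J_s(S)$-cells containing $a_1,\dots,a_k$ have the same joint law as in the experiment for $J_s(S)$. So the same random elements also give
$$\Psi^{g_i}_{J_s(S),\lambda}(S)=\mathbf E\big[G_i(p(a_1),\dots,p(a_k))\big].$$
By (2.2) and (4.3), these two values differ by at most
$$2kW\|p'-p\|_1\le2kW\sqrt{e_{s+1}-e_s}.$$
By Cauchy–Schwarz, the average of the right side over $s$ is at most $2kW/\sqrt H=\xi$. $\square$

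**The instance.** Player $i$ builds a valuation from his own labels, without communication. Write $\varphi_i=\varphi_{i,\lambda_i}$, and define
$$h_i(S)=\min_{B\subseteq X}\big(\varphi_i(B)+\hat w_i(S\setminus B)\big),$$
$$\hat g_i=\min\{\hat w_i,\ \theta+h_i\},\qquad \hat f_i=(1-c)\hat w_i+c\,\hat g_i.$$
The first formula is the usual Lipschitz envelope, and it makes the bounds on marginal values exact. The second makes the valuation additive on small sets. All values are rational numbers with $O(\log m)$ bits.

Apply Lemma 4.3 and (4.4) to a common cover of $S$ and $B$. This gives
$$\varphi_i(S)\le\varphi_i(B)+\hat w_i(S\setminus B)+3\xi.$$
The choices $B=S$ and $B=\emptyset$ show that $h_i\le\varphi_i$ and $h_i\le\hat w_i$. Consequently
$$\varphi_i-3\xi\le h_i\le\varphi_i,\qquad h_i\le\hat g_i\le h_i+\theta. \tag{4.5}$$

**Curvature.** We check that these valuations belong to the required class.

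**Lemma 4.4.** *For every label function $\lambda_i$, we have $\hat f_i\in\mathcal V(c,\delta)$.*

*Proof.* We omit the index $i$. The function $\hat g$ is a minimum of functions whose marginal values at $a$ lie in $[0,\hat w(a)]$, so it has this property too. We have $\hat g(\emptyset)=0$, and $\hat g(a)=\hat w(a)$ because $\hat w(a)\le\theta$. Thus $\hat f(a)=\hat w(a)$, and (1.1) holds.

For (1.2), take a common cover $\mathbf J$ of $A$, $B$, $A\cup B$ and $A\cap B$. The function $\Psi^g_{\mathbf J,\lambda}$ is submodular. By Lemma 4.3, $\varphi$ violates the submodular inequality by at most $4\xi$. By (4.5),
$$h(A\cup B)+h(A\cap B)\le h(A)+h(B)+10\xi.$$

Suppose first that $\hat g(A)=\hat w(A)$. Then
$$\hat g(A\cup B)+\hat g(A\cap B)\le\hat g(B)+\hat w(A\setminus B)+\hat w(A\cap B)=\hat g(A)+\hat g(B),$$
so there is no violation. The same holds if $\hat g(B)=\hat w(B)$.

In the remaining case, $\hat g=\theta+h$ at both $A$ and $B$. The violation for $\hat g$, and hence for $\hat f$, is then at most $10\xi\le\delta\theta$. Since $\hat f(A\cup B)\ge\hat g(A)\ge\theta$, condition (1.2) follows. $\square$

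**Analysis.** Consider a Yes instance, witnessed by $r$, and allocate $S_i=\{a:z_r(a)=i\}$ to player $i$. The sets $J^s=J_s(S_i)\cup\{r\}$ cover $S_i$. Since $\lambda_i(r)=t_i$, the set $\{j:a_j\in S_i\}$ has distribution $y_i$ in each of the corresponding experiments.

By Lemma 4.3, (4.4) and (4.5),
$$\hat g_i(S_i)\ge\mathbf E_{y_i}[g_i]-4\xi,\qquad \hat w_i(S_i)\ge\mathbf E_{y_i}[w_i]-\xi.$$
Summing over the players, the optimum of the new instance satisfies
$$\widehat{OPT}\ge1-4n\xi\ge1-\epsilon/4. \tag{4.6}$$

Now consider a No instance and any allocation $(S_1,\dots,S_n)$. Let $\mathbf J$ be a common cover of its bundles.

Replacing $\lambda_i$ by $\lambda_1$ changes each experiment by at most $K/N=H^{-1/2}$ in total variation. Since $0\le g_i\le kW$, it changes $\Psi^{g_i}_{\mathbf J,\lambda_i}$ by at most $\xi$. Together with Lemma 4.3, (4.4) and (4.5), this gives
$$\hat f_i(S_i)\le\Psi^{f_i}_{\mathbf J,\lambda_1}(S_i)+\theta+2\xi.$$

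All players are now evaluated by the same experiments. In every outcome, the sets $\{j:a_j\in S_i\}$ form an allocation of the original $k$ items. Therefore
$$\sum_i\hat f_i(S_i)\le OPT_0+n(\theta+2\xi)\le\gamma+\epsilon/2. \tag{4.7}$$

Finally, suppose that a protocol of cost $C$ achieves $\gamma+\epsilon$. Its welfare never exceeds $\widehat{OPT}$, so it exceeds $(\gamma+3\epsilon/4)\widehat{OPT}$ with probability at least $\epsilon/4$. On a Yes instance, (4.6) shows that the welfare is then above $\gamma+\epsilon/2$. On a No instance this never happens, by (4.7).

The players run the protocol $O(n/\epsilon)$ times and announce their values after each run. This solves the label problem with error at most $4^{-n}$ and cost $O(C+\log m)$. Lemma 4.2 now gives $C=2^{\Omega(m)}$, which proves Theorem 4.1. $\square$

## § 5. Subadditive valuations

For subadditive valuations, the shift by $\theta$ in the construction absorbs the error completely. Let $\mathcal A(c)$ be the class of valuations that satisfy (1.1) and $f(A\cup B)\le f(A)+f(B)$ for all $A,B$. Let $\alpha_n(c)$ be its integrality gap for $n$ players, and let $\alpha_\infty(c)=\inf_n\alpha_n(c)$.

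**Theorem 5.1.** *Fix $c\in[0,1)$, $\epsilon>0$ and $n\in\{2,3,\dots,\infty\}$. On $\mathcal A(c)$, a randomized polynomial-time algorithm with demand and value queries achieves $\alpha_n(c)-\epsilon$. Every randomized protocol that achieves $\alpha_n(c)+\epsilon$ has cost $2^{\Omega(m)}$.*

*Proof.* On a fixed ground set, $\mathcal A(c)$ is a rational polyhedral cone. So Lemma 3.1 holds for it, with $\alpha_P(c)$ in place of $\gamma_P(c)$. The functions $g_i$ in the proof of Theorem 3.3 are now subadditive and satisfy the left inequality in (1.1), so they lie in $\mathcal A(c)$. Inequality (3.2) uses only curvature. The algorithmic statement follows as before, using (3.1) in place of Lemma 3.2.

For the lower bound we may assume that $n$ is finite. Start the construction of Section 4 from a gap instance in $\mathcal A(c)$. The function $g_i=(f_i-(1-c)w_i)/c$ has the same marginal bounds as before. It is monotone and subadditive on disjoint sets, hence subadditive. The functions $\Psi^{g_i}_{\mathbf J,\lambda}$ are therefore subadditive as well.

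Submodularity was used in Section 4 only to verify (1.2), so it remains to check that $\hat f_i$ is subadditive. We omit the index $i$. Lemma 4.3 and (4.5), applied to a common cover of $A$, $B$ and $A\cup B$, give
$$h(A\cup B)\le h(A)+h(B)+9\xi.$$
Since $9\xi\le\theta$, we obtain $\hat g(A\cup B)\le\hat g(A)+\hat g(B)$ whenever $\hat g=\theta+h$ at both $A$ and $B$. If $\hat g=\hat w$ at one of the two sets, the same inequality follows from the bound on marginal values. Thus $\hat f\in\mathcal A(c)$. $\square$
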